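# The price of restarting momentum in accelerated stochastic gradient descent with step size schedules

Claude

*Autonomous unpublished manuscript*

**Keywords:** Finite-sum optimization; Variance reduction; Momentum restart; Step size schedule; Lower complexity bound

## Abstract

Accelerated mini-batch methods such as Acc-Prox-SVRG and FISTA-Prox-SVRG discard their momentum at the end of every epoch. It has not been known how much of this loss a good choice of step sizes can recover. We answer the question for predetermined schedules and averages of $n$ convex $L$-smooth functions. Suppose that a method makes $N$ passes over the data and restarts its momentum at least every $K$ passes. For all nonnegative step sizes and momentum coefficients, and all batch sizes, its worst-case error is at least

$$\frac{L\|w_0-w_*\|^2}{n\,K^{2-p}N^{p}},\qquad p=\log_2(1+\sqrt2)\approx1.2716,$$

up to logarithms and a factor $(N/K)^{o(1)}$. The bound holds for a broad class of restarted methods, and one member of the class attains it whenever $K$ is at least logarithmic. It interpolates between the silver rate of gradient descent and the optimal finite-sum rate. In particular, the optimal rate requires momentum to be kept for almost the whole run on a logarithmic scale.

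## 1. Introduction

Regularized risk minimization in signal processing and machine learning leads to an average of many smooth losses plus a simple regularizer. Variance reduction [1,2] and momentum [3,4] are the two main devices for solving such problems quickly.

Nitanda [5] combined them in Acc-Prox-SVRG, which runs Nesterov's iteration inside each epoch of mini-batch Prox-SVRG. Following Tan et al. [6], Yang et al. [7] sought to improve this method through its step size. They equipped it with the Barzilai–Borwein (BB) rule and also proposed FISTA-Prox-SVRG. In these accelerated methods only one point survives from an epoch to the next. Allen-Zhu [8] and Murata and Suzuki [9] instead carried momentum across epochs. Their methods match, up to logarithms, the oracle lower bound of Woodworth and Srebro [10]. This raises the question of whether momentum across epochs is necessary, or whether better step sizes would do as well.

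Step sizes are known to have real power. Altschuler and Parrilo [11] showed that the silver schedule gives gradient descent the rate $N^{-p}$. Bok and Altschuler [12] extended this to the proximal gradient method, and Wang et al. [13] to the relaxed proximal point method. Ma and Chen [14] and Jung et al. [15] proved lower bounds for predetermined schedules. Ye and Liu [16] then showed that $p$ is the optimal exponent, and Jeong and Hong [17] obtained the sharp order for all real step sizes. Bai et al. [18,19] studied long steps for stochastic gradients of bounded variance.

These lower bounds do not answer our question. They concern plain gradient descent, and they are false once momentum is allowed. They also charge one unit per step, whereas one pass over a finite sum contains up to $n$ steps.

This paper makes three contributions.

(i) We prove the lower bound displayed in the abstract. It covers Prox-SVRG with last-iterate snapshots, Acc-Prox-SVRG and FISTA-Prox-SVRG under arbitrary predetermined nonnegative schedules. To our knowledge it is new even for deterministic restarted FISTA.

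(ii) We introduce two tools for the proof. The first shows that sampling noise limits how many substantial steps can build on one another within a stage. The second is a hard function that survives a whole stage of momentum steps and profits from any stage that does not behave like a single gradient step. We combine them with the checkpoint and bending constructions of [14–16].

(iii) We give a restarted method with a matching rate, so the exponents of $n$, $K$ and $N$ are all sharp.

Section 2 states the problem and Section 3 defines the class of methods. Section 4 presents the lower bound and Section 5 the matching method. Section 6 concludes. All proofs are in Appendix A.

## 2. Problem formulation and background

The problem is

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, that is, its gradient is $L$-Lipschitz.

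**Assumption 2.** $R$ is proper, closed and convex, and $P$ has a minimizer.

A method makes a sequence of *queries* $v_k$ and receives estimates $G_k$. At a *snapshot* query it sets $\widetilde w=v_k$ and $G_k=\nabla F(v_k)$, at a cost of one pass. The first query is a snapshot. At any other query it draws, independently of the past, a uniformly random set $I_k$ of $b_k\ge1$ indices and uses

$$G_k=\frac1{b_k}\sum_{i\in I_k}\big(\nabla f_i(v_k)-\nabla f_i(\widetilde w)\big)+\nabla F(\widetilde w).\tag{2}$$

We charge $b_k/n$ passes for this. In both cases $G_k$ has conditional mean $\nabla F(v_k)$.

For fixed $n$ and $L$, the worst-case error of a method with output $w_{\rm out}$ is

$$\mathcal E=\sup\frac{\mathbb E[P(w_{\rm out})]-P(w_*)}{\|w_0-w_*\|^2}.$$

The supremum is over all dimensions, instances, minimizers $w_*$ and starting points $w_0\neq w_*$. We write $x_+=\max(x,0)$, applied entrywise to vectors.

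## 3. Algorithm

### 3.1. Acc-Prox-SVRG with arbitrary schedules

Algorithm 1 is the scheme of [5,7] with every parameter left free.

> **Algorithm 1.** Acc-Prox-SVRG with schedules.
>
> **Input:** $\widetilde w_1=w_0$; epoch lengths $m_s$; batch sizes $b_{s,k}$; numbers $\eta_{s,k},\beta_{s,k}\ge0$.
>
> For $s=1,2,\dots$:
> 1. Set $v_1=w_1=\widetilde w_s$ and take a snapshot there.
> 2. For $k=1,\dots,m_s$, compute $G_k$ and set
> $w_{k+1}=\operatorname{prox}_{\eta_{s,k}R}(v_k-\eta_{s,k}G_k)$ and $v_{k+1}=w_{k+1}+\beta_{s,k}(w_{k+1}-w_k)$.
> 3. Set $\widetilde w_{s+1}=w_{m_s+1}$.

### 3.2. Restarted methods

Our hard instances have $R=0$, so only the behavior of a method in that case matters.

**Definition 1.** A method is *$K$-restarted* if, for $R=0$, its run consists of stages of the following form, each costing at most $K$ passes. A stage starts at the output $v_1$ of the previous stage, queries $v_1,\dots,v_m$ and outputs $v_{m+1}$, where

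$$v_k=v_1-\sum_{j<k}\omega_{jk}G_j,\qquad\omega_{jk}\ge0.\tag{3}$$

The weights, batch sizes and snapshot times are fixed in advance, and

$$\sum_{j<k}(\omega_{jk}-\omega_{jk'})_+\le\frac{nK^2}{L}\qquad(k<k'\le m+1).\tag{4}$$

The first stage starts at $w_0$, and the last one outputs $w_{\rm out}$.

Condition (4) places no limit on step sizes. It limits only how much weight can later be withdrawn from old gradients, for example by averaging.

In Algorithm 1 with $R=0$, induction shows that $w_{k+1}-w_k$ and $v_{k+1}-v_k$ are nonnegative combinations of $-G_1,\dots,-G_k$. The same holds for $w_{m+1}-v_m$. So the left side of (4) is zero, and Algorithm 1 is $K$-restarted whenever its epochs cost at most $K$ passes.

## 4. Convergence analysis

Fix a $K$-restarted method that uses at most $N$ passes, where $1\le K\le N$. Multiplying the functions by a constant and dividing the weights by it, we may assume that

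$$L=26nK^2.\tag{5}$$

The right side of (4) is then at most 1. Merging consecutive stages preserves (3) and (4). We merge them greedily while their cost stays at most $K$, which leaves $S\le3N/K$ stages.

**Definition 2.** In a given stage, put

$$\omega_j=\omega_{j,m+1},\qquad t_k=\sum_{j<k}\omega_{jk},\qquad\nu(A)=\sum_{j\in A}\omega_j.$$

The *length* of the stage is $T=\sum_j\omega_j$. Define nested sets of queries by

$$Q_1=\{1,\dots,m\},\qquad Q_{r+1}=\Big\{k\le m:\sum_{j\in Q_r,\,j<k}\omega_{jk}\ge2\Big\}.$$

The stage has *depth at most $J$* if $\nu(Q_J)\le1$. We write $H$ for the total length of all stages.

A stage may contain $nK$ queries. The first lemma shows that its depth is only logarithmic, unless the method has a large error.

**Lemma 1.** *Under (5), if $\mathcal E\le1$, then every stage has depth at most $J=\lceil C\log(2nN(1+H))\rceil$, where $C$ is an absolute constant.*

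The next lemma is the main step. For plain gradient descent, a bound of this form is due to Ye and Liu [16, Lemma 2.4]. Here each factor represents a whole stage with momentum.

**Lemma 2.** *For every $\theta\in(0,1)$ there is $C_\theta\ge1$ with the following property. Suppose that (5) holds and every stage has depth at most $J$, and put $c=C_\theta J^8$. Select any $k\ge0$ stages, in order, with lengths $T_1,\dots,T_k\ge c$. Let $s_i$ be the total length between selected stages $i-1$ and $i$, with $s_1$ measured from the start. Then*

$$\mathcal E\ge\frac1{2(2H+1)}\prod_{i=1}^k\Big(\frac{\theta T_i}{s_i+c}\Big)^2.\tag{6}$$

The stages are selected by the extremal argument of [15,16], in the following form. Take a sequence $g_0,b_1,g_1,\dots,b_k,g_k$ with $g_j>0$ and $b_i\ge0$. For $A\subseteq\{1,\dots,k\}$, delete the entries $b_i$ with $i\in A$. Let $U_A$ be the product of the sums of the remaining $|A|+1$ pieces, divided by $\prod_{i\in A}\theta b_i$. Division by zero gives $+\infty$.

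**Lemma 3.** *Let $q=\log_2(1+\sqrt{1+1/\theta})$. Then $\min_AU_A\le\big(\sum_jg_j^{1/q}\big)^q$.*

Since $q\to p$ as $\theta\to1$, the lemmas lead to our main result. We state it without the normalization (5).

**Theorem 1.** *For every $\delta>0$ there is $c_\delta>0$ such that, for all $n\ge1$, $L>0$ and $1\le K\le N$, every $K$-restarted method using at most $N$ passes satisfies*

$$\mathcal E\ge\frac{c_\delta\,L}{nK^2\,(N/K)^{p+\delta}\,\log^8(2nN)}.\tag{7}$$

*This remains true if the supremum defining $\mathcal E$ is restricted to $R=0$.*

To read (7) as a complexity bound, put $\kappa_\varepsilon=L\|w_0-w_*\|^2/\varepsilon$ and let $K\le\sqrt{\kappa_\varepsilon/n}$. Up to logarithms and an arbitrarily small loss in the exponent, accuracy $\varepsilon$ requires

$$nK\Big(\frac{\kappa_\varepsilon}{nK^2}\Big)^{1/p}\approx n^{0.214}\,\kappa_\varepsilon^{0.786}\,K^{-0.573}\tag{8}$$

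component gradients. With epochs of $O(1)$ passes, no schedule therefore brings Algorithm 1 to the optimal order $\sqrt{n\kappa_\varepsilon}$. More generally, if $\log n=N^{o(1)}$, then the optimal error $O(L/(nN^2))$ forces $K\ge N^{1-o(1)}$. Table 1 compares the bounds.

**Table 1.** Best worst-case error after $N$ passes, up to logarithmic and $N^{o(1)}$ factors.

| Class of methods | Error $\mathcal E$ | Upper bound | Lower bound |
|---|---|---|---|
| Gradient descent with a schedule, $n=1$ | $L/N^p$ | [11] | [16,17] |
| Unrestricted finite-sum methods | $L/(nN^2)$ | [8] | [10] |
| $K$-restarted methods | $L/(nK^{2-p}N^p)$ | Theorem 2, for $K\gtrsim\log(2nN)$ | Theorem 1 |

## 5. A restarted method that attains the bound

We combine the silver relaxations of the proximal point method [11,13] with Katyusha [8] as the inner solver. Let $\rho=1+\sqrt2$ and $S=2^k$. For $i<S$, put $\alpha_i=1+\rho^{\,j-1}$, where $2^j$ is the largest power of two dividing $i$. Put $\alpha_S=1$.

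> **Algorithm 2.** Restarted Katyusha with silver relaxation.
>
> **Input:** $x_1=w_0$; $\tau>0$; $S=2^k$; an inner iteration count.
>
> For $i=1,\dots,S$:
> 1. Let $\psi_i(w)=R(w)+\|w-x_i\|^2/(2\tau)$.
> 2. From $x_i$, take one proximal gradient step of size $1/L$ on $F+\psi_i$. Continue with Katyusha (Option I) to obtain $y_i$.
> 3. Set $x_{i+1}=x_i+\alpha_i(y_i-x_i)$.
>
> **Output:** $y_S$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. If $C\log(2nN)\le K\le N$, then the parameters of Algorithm 2 can be chosen from $n,L,K,N$ so that it is $K$-restarted, uses at most $N$ passes, and satisfies*

$$\mathcal E\le\frac{C\,L\log^2(2nN)}{nK^2\,(N/K)^p}$$

*over all instances obeying Assumptions 1 and 2.*

## 6. Conclusion

We determined the worst-case rate of variance-reduced methods whose momentum is restarted every $K$ passes, up to logarithmic and subpolynomial factors. Progress can be quadratic in the number of passes within a stage. Across stages, predetermined step sizes give the silver exponent and no more.

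The result has three limits. First, it does not cover data-dependent rules such as BB. Adaptive and randomized step sizes can beat the silver exponent already for gradient descent [20,21], so (7) should not be expected for them unchanged. Second, it is a bound for convex problems, and we have not proved a version with a prescribed strong convexity constant. Third, it is attained within the class of Definition 1, and we do not claim that Algorithm 1 attains it for every $K$.

## Appendix A

### A.1. Proof of lemmas

Assume (5). Each point $v$ of the run equals $w_0$ minus a weighted sum of earlier estimates. Given one number $a_j$ per query, its *accumulated value at $v$* is the sum of the $a_j$ with these same weights. Conditions (3) and (4) give the following fact.

**(M)** If $0\le a_j\le\gamma$, the accumulated value drops by at most $\gamma$ from any point to any later point. It does not drop if the earlier point is the output of a stage.

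In particular, within a stage, $t_k\le T+1$ and $t_k\le t_{k'}+1$ for $k<k'$.

#### Proof of Lemma 1

Fix a stage $e$, and let $H_-$ be the total length before it. Put $\gamma=1/(H+1)$ and $d=\lfloor nN\rfloor+1$. Then $d$ exceeds the total number of queries.

Define a convex function $h\ge0$ by $h(1)=0$ and $-h'(\xi)=\min\{\gamma,(1-\xi)_+\}$. Note that $-h'(\xi)\ge\gamma-\xi_+$. For $x=(x_0,\dots,x_d)$, put $\Delta_r=(x_r-x_{r+1})_+$ and

$$f_i(x)=h(x_0)+\frac{\|x_+\|^2}{2d^2}+\mathbf 1_{\{i=1\}}\,3nK^2\sum_{r<d}\Delta_r^2.$$

Each $f_i$ is convex, with smoothness constant at most $24nK^2+2\le L$. Start at $(-\gamma(H_-+1),0,\dots,0)$.

Clipping all coordinates to $[0,1]$ does not increase $F$. So some minimizer is within squared distance $d+4$ of the start. Also $\min F\le F(0)\le1$. Thus $\mathcal E\le1$ implies

$$\mathbb E\|(w_{\rm out})_+\|^2\le2d^2(d+5).\tag{A.1}$$

By (M) and induction, every query before stage $e$ has $x_0\le0$ and all other coordinates zero. There, every component has gradient $(-\gamma,0,\dots,0)$. Hence stage $e$ starts at $(-\gamma,0,\dots,0)$.

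Only a snapshot, or a query with $1\in I_k$, can make a new coordinate nonzero, and it adds at most the next one. So $x_d=0$ throughout. If $Z$ counts these queries in stage $e$, its output $x^e$ vanishes beyond coordinate $Z$. The variable $Z$ is a sum of independent indicators with mean at most $K$. Therefore

$$\mathbb E(1+1/K)^{2Z}\le\mathbb E(1+3/K)^Z\le\exp(3).\tag{A.2}$$

For a positive vector $u$ and any $x$ with $x_d=0$, we have

$$-\langle u,\nabla F(x)\rangle=-u_0h'(x_0)+6K^2\sum_{r<d}(u_{r+1}-u_r)\Delta_r-\frac{\langle u,x_+\rangle}{d^2},\tag{A.3}$$

$$\langle u,x_+\rangle\le\sum_{r<d}\Delta_r\sum_{i\le r}u_i.\tag{A.4}$$

*Growth during stage $e$.* Take $u_r=(1+1/K)^r$. Then $6K^2(u_{r+1}-u_r)\ge3\sum_{i\le r}u_i$, so (A.3) and (A.4) give

$$-\langle u,\nabla F(x)\rangle\ge\gamma+\langle u,x_+\rangle.$$

Let $y_k=\gamma+\mathbb E\langle u,(v_k)_+\rangle$. Unbiasedness and $\langle u,v_1\rangle=-\gamma$ yield $y_k\ge\sum_{j<k}\omega_{jk}y_j$. Since also $y_k\ge\gamma$, induction gives $y_k\ge2^{r-1}\gamma$ on $Q_r$. The same computation at the output gives, for every $J$,

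$$\gamma+\mathbb E\langle u,x^e\rangle\ge2^{J-1}\gamma\,\nu(Q_J).\tag{A.5}$$

*Later stages cannot undo the growth.* Put $u'_r=u_r$ for $r\le Z$, and $u'_r=(1+r-Z)u_Z$ for $r>Z$. This vector is known at the end of stage $e$, and $\langle u',x^e\rangle=\langle u,x^e\rangle$. For $r<d$,

$$6K^2(u'_{r+1}-u'_r)\ge\frac{u'_r}{d}\ge\frac1{d^2}\sum_{i\le r}u'_i.$$

Hence $-\langle u',\nabla F\rangle\ge0$ at every later query. Unbiasedness, Cauchy–Schwarz, (A.1) and (A.2) now give

$$\mathbb E\langle u,x^e\rangle\le\mathbb E\langle u',w_{\rm out}\rangle\le(d+1)^{3/2}\,\mathbb E\big[u_Z\|(w_{\rm out})_+\|\big]\le C'd^3$$

for an absolute constant $C'$. By (A.5), $\nu(Q_J)\le2^{1-J}\big(1+C'd^3(H+1)\big)$. This is at most 1 for the stated $J$. □

#### Proof of Lemma 2

We take all $f_i$ equal. Then $G_k=\nabla F(v_k)$ and the run is deterministic.

**Constants.** Fix $a\in(0,1/100]$ with $1-8a\ge\theta$. Put

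$$B=a^{-2/a},\qquad B'=2\big((B+2)/a+B+1\big).$$

Choose $C_1\ge6/a^2$, depending only on $a$, so that

$$\exp(3B')\Big(\frac{2/a+6}{C_1}+\frac{9B'}{\sqrt{C_1}}\Big)\le a.\tag{A.6}$$

Set

$$\Gamma=48J^2,\qquad\sigma=128B'C_1\Gamma^4,\qquad\tau=C_1\sigma,\qquad c=2B\tau/a.$$

Then $c=C_\theta J^8$.

Call a query *shallow* if it is not in $Q_J$. Call a stage *good* if

$$u\,\nu\{k:t_k>u\}\le\sigma T\qquad\text{for all }u>0,\tag{A.7}$$

and *bad* otherwise. If $u$ violates (A.7), then $\sigma<u<T+1$. So a bad stage has $T\ge\sigma/2$.

**Links and chains.** A *link* with threshold $\ell\ge0$ and slope $\gamma>0$ is a nonnegative convex 1-smooth function $\Phi$. It depends on an input coordinate $X$, an output coordinate $Y$ and possibly some private coordinates. We require that:

- its *pull* $\partial_X\Phi$ and its *push* $-\partial_Y\Phi$ lie in $[0,\gamma]$;
- $\Phi=0$, and hence $\nabla\Phi=0$, when $X\le\ell$ and its other coordinates are zero.

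To check smoothness we use a standard fact. If $\mathcal P$ is compact, convex and contains 0, then

$$x\mapsto\max_{\pi\in\mathcal P}\big\{\langle A\pi,x\rangle-\langle b,\pi\rangle-\tfrac12\|A\pi\|^2\big\}$$

is nonnegative, convex and 1-smooth. Its gradient is $A\pi$ at a maximizer.

A *chain* is a sum of links in which the output of each link is the input of the next. It vanishes at the origin. It is 2-smooth, because links of equal parity use disjoint coordinates. The run starts with the first input equal to 1 and all other coordinates zero.

Consider a chain with last output $Y$, and let $M$ be the accumulated push of its last link. An *extension* appends further links. Its threshold and slope are those of its first link. An extension with threshold $\ell$ has no effect before the first query with $Y>\ell$.

The chain *delivers $D$ at stage $e$* if there is $\ell\ge0$ such that, under every extension with threshold $\ell$:

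- $Y\le\ell$ at all queries before stage $e$;
- $M\ge\ell+D$ at the output of stage $e$.

The delivery is *clean* if, in addition:

- the push of the last link vanishes wherever $Y\ge\ell$;
- under extensions of slope at most $D/\tau$, we have $M=\ell+D$ at the output of stage $e$;
- the queries of stage $e$, from the first one with $Y>\ell$ onward, have total $\nu$-weight at most $2\sigma/a$.

The empty chain cleanly delivers 1 at an empty stage 0, with the conventions $\ell=0$ and $M\equiv1$.

**Lemma A.1.** *Suppose that the last link has slope $\gamma$ and that its push vanishes for $Y\ge o$. Let stage $e$ be good, with $T\ge c$. Suppose that, in the run of the chain alone, this stage starts with $Y\in[o-2\gamma\tau,o]$ and increases $Y$ by at least $\vartheta\gamma T$, where $\vartheta\ge1/2$. Then the chain cleanly delivers some $D\ge(\vartheta-2a)\gamma T$ at stage $e$.*

*Proof.* Put $\ell=o+a\gamma T$. Define $D$ so that $Y=\ell+D$ at the output of stage $e$ in the run of the chain alone. Since $T\ge2\tau/a$, we have $(\vartheta-2a)\gamma T\le D\le\gamma T$. By (M), all earlier stages have $Y\le o+\gamma\le\ell$.

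The first query with $Y>\ell$, if there is one, has $t_k>aT$. This query and all later ones in the stage have $t_k>aT/2$. By (A.7), their total weight is at most $2\sigma/a$.

In the run of the chain alone these queries have $Y\ge\ell-\gamma\ge o$, so their pushes vanish. An extension leaves the earlier pushes unchanged. Hence $M\ge\ell+D$ at the output under every extension.

Suppose the extension has slope at most $D/\tau$. By (M), its accumulated pull anywhere in the stage is at most

$$\frac{\gamma T}{\tau}\Big(\frac{2\sigma}a+1\Big)\le\frac{a\gamma T}2.$$

So these queries still have $Y\ge\ell-\gamma-a\gamma T/2\ge o$. Their pushes still vanish, and $M=\ell+D$. □

The next link adapts the maximum of orthogonal linear forms used by Nemirovski and Yudin [22]. The depth bound replaces the usual bound on the number of queries.

**Lemma A.2.** *Suppose that a chain delivers $D>0$ at stage $e$. Let a later stage $e'$ have length $T$, and let $s$ be the total length between the two. Put $\gamma=D/(\Gamma(s+1))$.*

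*(a) If $T>2$, one more link delivers $\gamma(T-2)$ at $e'$.*

*(b) If $e'$ is bad, two more links deliver $\gamma\sigma T/(4\Gamma)$ at $e'$.*

*(c) If $e'$ is good and $T\ge c$, one more link cleanly delivers at least $\gamma T/4$ at $e'$.*

*Proof.* Take $2J$ private coordinates, with unit vectors $\mathbf e_r$ whose mean is $\bar{\mathbf e}$. Put

$$u_r=\mathbf e_X-\mathbf e_Y+2\sqrt J\,(\mathbf e_r-\bar{\mathbf e}),\qquad r=1,\dots,2J.$$

These vectors are orthogonal, and $\|u_r\|^2=4J$. With $\ell$ the threshold of the given delivery, define

$$\lambda_r(x)=\langle u_r,x\rangle-\ell-4J\gamma(s+4)r,$$

$$\Phi(x)=\max_{\pi\ge0,\ \sum\pi_r\le\gamma}\Big\{\sum_r\pi_r\lambda_r(x)-2J\|\pi\|^2\Big\}.$$

This is a link, and its pull and push both equal $\sum_r\pi_r$. The maximizer is $\pi_r=(\lambda_r-\zeta)_+/(4J)$, where $\zeta\ge0$, and $\zeta=0$ unless $\sum_r\pi_r=\gamma$. In particular, the push equals $\gamma$ whenever $\lambda_{2J}\ge4J\gamma$.

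Let $\Pi_r$ be the accumulated value of $\pi_r$. Under any further extension, orthogonality gives

$$\lambda_r=E-4J\big(\gamma(s+4)r+\Pi_r\big).$$

Here $E$ is the accumulated push of the preceding link, minus $\ell$, plus the accumulated pull of the following link. Thus $E\ge D$ after stage $e$.

If $\pi_{r+1}>0$, then $\lambda_{r+1}>\zeta\ge\lambda_r-4J\gamma$. Therefore

$$\pi_{r+1}>0\quad\Longrightarrow\quad\Pi_r>\gamma(s+3).\tag{A.8}$$

We apply (A.8) in three periods.

1. In stage $e$, all $\Pi_r$ start at zero. By induction on $r$, we have $\pi_r>0$ only on $Q_r$. So $\Pi_r\le\gamma$ at the output, for every $r\ge J$.
2. Between $e$ and $e'$, we have $\Pi_r\le\gamma(s+2)$ for $r\ge J$. Hence $\pi_r=0$ for $r>J$. Stage $e'$ therefore starts with $\Pi_r\le\gamma$ for $r>J$.
3. In stage $e'$, induction shows that $\pi_{J+r}>0$ only on $Q_r$. A shallow query is outside $Q_{J+1}$, so $\Pi_{2J}\le3\gamma$ there.

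Since $4J\big(2J(s+4)+4\big)\le\Gamma(s+1)$, we conclude:

$$\text{the push equals }\gamma\text{ at every shallow query of }e'\text{ with }E\ge\Gamma\gamma(s+1).\tag{A.9}$$

For the present link, this includes every shallow query of $e'$.

(a) Let $Y_0$ be the value of $Y$ at the start of $e'$ when the enlarged chain runs alone. Take the next threshold to be $Y_0+\gamma$. By (M), no earlier query exceeds it. By (A.9), stage $e'$ adds at least $\gamma(T-1)$ to the accumulated push.

(b) Let $u$ violate (A.7), and put $A=\{k:t_k>u\}$. Then $\nu(A)>\sigma T/u\ge2$.

A shallow query $k$ gives total weight less than 2 to the queries in $Q_J$. So its accumulated push exceeds $Y_0+\gamma$ by at least $\gamma(t_k-3)$. For $k\in A$, this is at least $\gamma u/2$.

Append a second link of the same form, with threshold $Y_0+\gamma$, parameter $s=0$ and slope $\gamma'=\gamma u/(2\Gamma)$. It is inactive before $e'$, so step 3 and (A.9) apply to it. Its push equals $\gamma'$ at all shallow queries in $A$. With next threshold 0, it delivers

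$$\gamma'\big(\nu(A)-1\big)\ge\frac{\gamma'\nu(A)}2\ge\frac{\gamma\sigma T}{4\Gamma}.$$

(c) Put $o=Y_0+\gamma\tau$. Replace $\Phi$ by the maximum of

$$\sum_r\pi_r(\lambda_r+Y-o)+\chi(o-Y)-\frac12\Big\|\sum_r\pi_r(u_r+\mathbf e_Y)\Big\|^2-\frac{\chi^2}2$$

over $\pi\ge0$ and $0\le\chi\le\sum_r\pi_r\le\gamma$. Its push is $\chi=\min\{\sum_r\pi_r,(o-Y)_+\}$. Hence it agrees with $\Phi$ for $Y\le o-\gamma$, and its push vanishes for $Y\ge o$. In particular, it is a link.

By (M), the run of the enlarged chain alone is unchanged through the last query of $e'$ with $t_k\le\tau/2$. By (A.7) and (A.9), the stage increases $Y$ by at least

$$\gamma\big(T-1-2\sigma T/\tau\big)\ge\gamma T/2.$$

Apply Lemma A.1. □

Lemma A.2 loses a factor of order $\Gamma$ per link, which only a bad stage can repay. Elsewhere we use the bending construction of Ye and Liu. Lemma A.3 is a version of [16, Lemma 3.1], and we include its proof.

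Put $\alpha=\sqrt{1-a^2}$ and

$$\mathcal C=\{g\in\mathbb R^2:\ g_2\ge0,\ g_1\ge ag_2,\ \|g+(0,a)\|\le1\},$$

$$\varphi(z)=\max_{g\in\mathcal C}\big\{\langle g,z\rangle-\tfrac12\|g\|^2\big\}.$$

Then $\nabla\varphi$ is the projection onto $\mathcal C$. It has nonnegative entries and norm at most 1. We have $\varphi(z)=0$ if $z_1\le0$ and $az_1+z_2\le0$. Also $\partial_2\varphi(z)=0$ if $z_2\le0$, because $(g_1,0)\in\mathcal C$ whenever $g\in\mathcal C$.

Write $y=z+(0,a)$. The normal cones of $\mathcal C$ give two explicit cases.

- **Type I.** If $y_1>0$, $\|y\|\ge1$ and $a/\alpha<y_2/y_1\le\alpha/a$, then $\nabla\varphi(z)=y/\|y\|-(0,a)$.
- **Type II.** If $y_1\ge\alpha$ and $y_2/y_1\le a/\alpha$, then $\nabla\varphi(z)=g^\circ:=(\alpha,0)$.

The point $\bar z=(a,\alpha-a)$ is of type I, and $\nabla\varphi(\bar z)=\bar z$.

**Lemma A.3.** *For every finite list of nonnegative step sizes, some gradient descent trajectory of $\varphi$ with these steps ends at $\bar z$, consists of points of types I and II, and satisfies $0\le z_2\le B$ throughout.*

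*Proof.* Work backward in the variable $y$. Given $y^+$ and a step $h$, put $x=y^+-(0,ah)$.

If $x_2/x_1>a/\alpha$, then $y^+$ is of type I. Take $y=x+hx/\|x\|$. It has the slope of $x$, and $\|y\|\ge\|y^+\|\ge1$. So $y$ is of type I.

Otherwise take $y=y^++hg^\circ$. Then $y_2\le(a/\alpha)y_1$ and $y_2\ge\alpha$, so $y$ is of type II.

In both cases the gradient step from $y$ gives $y^+$. Only the first case changes $y_2$. In that case, let $u$ and $u^+$ be the slopes of $y$ and $y^+$. We have $u^+-u=ah/y_1^+$ and $\|x\|\ge uy_1^+$. Bernoulli's inequality gives

$$\frac{y_1}{y_1^+}=1+\frac h{\|x\|}\le1+\frac{u^+/u-1}a\le\Big(\frac{u^+}u\Big)^{1/a}.$$

Telescoping gives $y_1\le aB$ at all points of type I. Hence $y_2\le B$ there, and so everywhere. □

**Lemma A.4.** *Suppose that a chain cleanly delivers $D>0$ at stage $e$. Let a later stage $e'$ be good, with length $T\ge c$, and let $s$ be the total length between the two. Call an intermediate stage near if the total length between it and $e'$ is less than $B'\tau$. If all near stages are good, one more link cleanly delivers at least $\theta DT/(s+c)$ at $e'$.*

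*Proof.* Apply Lemma A.3 to the lengths of the intermediate stages divided by $\tau$. Call the resulting polygonal path the *ideal path*, and let $z^0$ be its start. Put

$$\gamma=\frac D{\tau(z_1^0+B/a)},\qquad o=\gamma\tau z_2^0,\qquad z=\Big(\frac{X-\ell}{\gamma\tau}-\frac Ba,\ \frac{o-Y}{\gamma\tau}\Big).$$

Then $\Phi=\gamma^2\tau\varphi(z)$ is a link with threshold $\ell$ and slope $\gamma$. Its push vanishes for $Y\ge o$. Since $a\le z_1^0\le a+s/\tau$,

$$\frac D{s+c}\le\gamma\le\frac D\tau.$$

The point $(X,Y)=(\ell+D,0)$ corresponds to $z^0$. Run the enlarged chain alone. By cleanness, stage $e$ ends with $\|z-z^0\|\le2\sigma/(a\tau)$.

While $z_1\ge-1$, we have $X\ge\ell$, so the preceding link does not push. Then $z$ follows the method applied to $\varphi$, with all weights divided by $\tau$. We analyze this planar run first and check $z_1\ge-1$ afterward.

Every gradient used by the ideal path has $g_1+g_2\ge1/2$. So a point of that path with remaining step sum at least $B'$ has

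$$z_1\ge B'/2-B=(B+2)/a+1,\qquad z_2\le B.$$

All points within distance 1 of it are of type II. We now bound the deviation from the ideal path.

- *A stage that is not near.* Induction over its queries, using $t_k\le T'+1$ for its length $T'$, shows that all gradients equal $g^\circ$. The deviation does not change.
- *A near stage of length $T'\ge2B'\tau$.* This must be the first near stage. The same induction, with (M), gives gradient $g^\circ$ at all queries with $t_k\le T'/3$. The other queries have weight at most $3\sigma$. The deviation grows by at most $6\sigma/\tau$.
- *Any other near stage.* These stages have total length at most $3B'\tau$. For one of length $T'$, (A.7) with $u=\sqrt{\sigma\tau}$ gives
$$\sum_k\omega_k\min\{2,t_k/\tau\}\le3T'\sqrt{\sigma/\tau}.$$
So the stage differs from one gradient step of size $T'/\tau$ by at most $3(T'/\tau)\sqrt{\sigma/\tau}$. That gradient step is $(1+T'/\tau)$-Lipschitz.

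By (A.6), stage $e'$ starts with $\|z-\bar z\|\le a$. By (M), all intermediate queries have $z_1\ge-1/\tau$. So the planar run is the actual run. Also, $Y\in[o-2\gamma\tau,o]$ at the start of $e'$.

In stage $e'$, the queries with $t_k\le a\tau$, and all their predecessors in the stage, lie within $3a$ of $\bar z$. This follows from (M) by induction. Their pushes are at least $(1-5a)\gamma$. By (A.7), their total weight is at least $(1-a)T$.

Lemma A.1 with $\vartheta=1-6a$ gives a clean delivery of at least $(1-8a)\gamma T$. □

**Assembling the chain.** Put

$$D_0=1,\qquad D_i=D_{i-1}\frac{\theta T_i}{s_i+c}.$$

We claim that, at selected stage $i$, some chain either cleanly delivers at least $D_i$, or delivers $4\Gamma D_i$. This holds for $i=0$. The induction step has three cases.

1. *Selected stage $i$ and all its near stages are good.* If the previous delivery is clean, use Lemma A.4. Otherwise use Lemma A.2(c), spending the factor $4\Gamma$. Both give a clean delivery of at least $D_i$.

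2. *Selected stage $i$ is bad.* Lemma A.2(b) delivers
$$\frac{D_{i-1}\,\sigma T_i}{4\Gamma^2(s_i+1)}\ge4\Gamma D_i.$$

3. *Some near stage is bad.* Its length is at least $\sigma/2$. Use Lemma A.2(b) there, and then Lemma A.2(a) at selected stage $i$. This delivers at least
$$\frac{D_{i-1}\,\sigma^2}{8\Gamma^2(s_i+1)}\cdot\frac{T_i}{4\Gamma B'\tau}=\frac{4\Gamma D_{i-1}T_i}{s_i+1}\ge4\Gamma D_i.$$

Thus some chain delivers $D_k$, with a threshold $\ell$. Append the final link

$$\max_{0\le g\le\gamma}\big\{g(X-\ell)-g^2/2\big\},\qquad\gamma=\frac{D_k}{2H+1}.$$

Its accumulated pull at the end of the run is at most $\gamma H$. Its final value is therefore at least

$$\gamma(D_k-\gamma H)-\frac{\gamma^2}2=\frac{D_k^2}{2(2H+1)}.$$

The whole chain is nonnegative and 2-smooth, and $2\le L$. It vanishes at the origin, which is at distance 1 from the start. This proves (6). □

#### Proof of Lemma 3

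We use induction on $k$. The case $k=0$ is immediate.

Fix the $g_j$. The function $U(b)=\min_AU_A$ is positive and continuous on $[0,\infty)^k$. Deleting $b_i$ and applying the induction hypothesis on both sides gives $U\le\mathrm{const}/b_i$. So $U$ attains its maximum, and we may assume that $b$ is a maximizer. Call $A$ *tight* if $U_A=U$.

Adding an index $i$ to $A$ multiplies $U_A$ by

$$\frac{xy}{\theta b_i(x+b_i+y)},$$

where $x$ and $y$ are the sums of the two new pieces. This factor is strictly increasing in $x$ and $y$. So tight sets satisfy

$$U_{A\cup A'}\,U_{A\cap A'}\le U_AU_{A'},$$

with strict inequality if they are nonempty and disjoint. Hence tight sets are closed under intersection, and any two nonempty tight sets meet.

No small change of $b$ can increase all tight values. This has three consequences.

- The empty set is tight. Otherwise some $i$ lies in every tight set, and we could decrease $b_i$.
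- Some nonempty set is tight. Otherwise we could increase $b_1$. Let $A_0$ be the intersection of all nonempty tight sets. It is nonempty and tight.
- $A_0$ is a singleton. If it contained $i\ne j$, we could perturb $b_i$ and $b_j$ so that their sum increases and their product decreases.

Write $A_0=\{i\}$, and let $x,y$ be the sums on the two sides of $b_i$. Then

$$U=x+b_i+y=\frac{xy}{\theta b_i},\qquad\text{so}\qquad\Big(\theta+\frac xU\Big)\Big(\theta+\frac yU\Big)=\theta(1+\theta).\tag{A.10}$$

Further deletions cannot improve either side. So the induction hypothesis bounds $x$ and $y$, and it remains to show that $U^{1/q}\le x^{1/q}+y^{1/q}$.

If this failed, there would be $u\in(0,1)$ with $x/U<u^q$ and $y/U<(1-u)^q$. By (A.10), it is enough to prove

$$(\theta+u^q)\big(\theta+(1-u)^q\big)\le\theta(1+\theta)\qquad(0\le u\le1).$$

Equality holds at $u=0$ and, by the choice of $q$, at $u=1/2$. The derivative of the left side has the sign of

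$$\theta(1-u)^{1-q}-\theta u^{1-q}+1-2u.$$

This function is concave on $(0,1/2]$ and vanishes at $1/2$. Its sign can therefore change only from negative to positive there. So the maximum on $[0,1/2]$ is at an endpoint, and symmetry finishes the proof. □

### A.2. Proof of Theorem 1

Assume (5) and $\delta\le1/2$. If $\mathcal E>1$, there is nothing to prove. Otherwise take $J$ from Lemma 1. Choose $\theta$ with $q\le p+\delta/2$, and take $c$ from Lemma 2. Call a stage *long* if its length is at least $c$.

Consider a stretch of $S'$ consecutive stages. Let the $b_i$ be the lengths of its long stages. Let each $g_j$ be $c$ plus the total length of the short stages in the corresponding gap. Then

$$\sum_j(g_j/c)^{1/q}\le\sum_jg_j/c\le S'+1.$$

Lemma 3 gives a selection $A$ with $U_A\le c(S'+1)^q$. The sum of each piece in $U_A$ is at least $c$ plus the actual length of that piece.

Put

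$$W=2\theta^{-1}c\,S^q(1+\log S).$$

If $H\le W$, then (6) with $k=0$ gives $\mathcal E\ge1/(6W)$.

Suppose that $H>W$. The long stages have total length at least $H-cS\ge H/2$. By the harmonic sum, there is $j$ such that the $j$-th largest of their lengths, $\beta$, satisfies

$$j\beta\ge\frac H{2(1+\log S)}.$$

Select the $j$ longest stages. Let $S_1,\dots,S_j$ count the stages in the stretches preceding them, so that $\sum_i(S_i+1)\le S$. In each stretch, add the selection found above. By the inequality of arithmetic and geometric means, the product in (6), before squaring, is at least

$$\prod_{i=1}^j\frac{\theta\beta}{c(S_i+1)^q}\ge\Big(\frac{\theta\beta j^q}{cS^q}\Big)^j\ge\Big(\frac HW\Big)^j\ge\frac HW.$$

In both cases, therefore,

$$\mathcal E\ge\frac{\max\{1,H/W\}}{6W}.\tag{A.11}$$

Let $C$ denote constants that depend only on $\delta$. Since $\mathcal E\le1$, (A.11) gives

$$H\le6W^2\le CN^4\log^{16}\big(2nN(1+H)\big).$$

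Hence $\log(1+H)\le C\log(2nN)$, and so $J\le C\log(2nN)$. It follows that

$$W\le C(N/K)^{p+\delta}\log^8(2nN).$$

Undoing the normalization (5) multiplies $\mathcal E$ by $L/(26nK^2)$. This gives (7). □

### A.3. Proof of Theorem 2

**Inner solves.** We use [8, Theorem 2.1]. Under Assumption 1, if $\psi$ is $\mu$-strongly convex, Katyusha reduces the expected objective gap of $F+\psi$ by a factor $\epsilon'\in(0,1)$ using

$$O\big((n+\sqrt{nL/\mu})\log(2/\epsilon')\big)$$

component gradients.

Let $S=2^k$ be the largest power of two not exceeding $N/K$. Put

$$\epsilon=\frac{S^{-10}}{100},\qquad\tau=\frac{nK^2}{C_0^2L\log^2(2nN)},$$

where $C_0$ is a large absolute constant and $K\ge C_0\log(2nN)$.

Let $\hat x_i$ minimize $F+\psi_i$. The initial proximal gradient step leaves a gap of at most $\frac L2\|x_i-\hat x_i\|^2$. Since $n\le L\tau\le nN^2$, a budget of $K$ passes suffices for

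$$\mathbb E\big[(F+\psi_i)(y_i)-(F+\psi_i)(\hat x_i)\,\big|\,x_i\big]\le\frac{\epsilon^2}{2\tau}\|x_i-\hat x_i\|^2.\tag{A.12}$$

When $R=0$, every inner point is either a convex combination of earlier inner points or has the form

$$x_i+\frac{z-x_i-\eta G}{1+\eta/\tau}$$

for an earlier inner point $z$ and some predetermined $\eta>0$. By induction, its weights are nonnegative and sum to at most $\tau\le nK^2/L$. The output weights are also nonnegative. So (3) and (4) hold, and the method is $K$-restarted.

**Perturbed convexity.** Rescale so that $\tau=1$. Put

$$g_i=x_i-\hat x_i\in\partial P(\hat x_i),\qquad\bar g=\max_i\|g_i\|,\qquad\xi=\sum_i\alpha_i\|y_i-\hat x_i\|.$$

We have $\sum_i\alpha_i=\rho^k\le S^2$. Strong convexity, (A.12) and Minkowski's inequality give

$$\mathbb E\xi^2\le S^4\epsilon^2\,\mathbb E\bar g^2.\tag{A.13}$$

Define

$$x_i^\circ=x_1-\sum_{j<i}\alpha_jg_j,\qquad z_i=x_i^\circ-g_i,\qquad P_i=P(\hat x_i).$$

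Put also $z_*=w_*$ and $P_*=P(w_*)$. Since $\|z_i-\hat x_i\|\le\xi$, we have, with $\zeta=2\xi\bar g$,

$$P_u\ge P_i+\langle g_i,z_u-z_i\rangle-\zeta\qquad(u\in\{1,\dots,S,*\}).\tag{A.14}$$

**Blocks.** We follow the recursive gluing of [11] and track the error $\zeta$. A block of level 0 is a *unit move* from $x_i^\circ$ to $z_i$. A block of level $j+1$ consists of two blocks of level $j$, joined by a *long move* from $z_i$ to $z_i-hg_i$ with $h=\rho^{j-1}$. The total weight of a level-$j$ block is $\Lambda=\rho^j$.

For a block that starts at $x$ and ends at $z_l$, define

$$V=\sum_{\rm unit}\Big(P_i-P_l+\tfrac12\|g_i\|^2\Big)+\sum_{\rm long}\Big(h(P_i-P_l)-\tfrac12h^2\|g_i\|^2\Big).$$

Summing (A.14) with the weights of the moves gives

$$V+\Lambda(P_l-P_u)\le\tfrac12\|x-z_u\|^2-\tfrac12\|z_l-z_u\|^2+\Lambda\zeta.\tag{A.15}$$

We claim that

$$V\ge\tfrac12\Lambda^2\|g_l\|^2-16^j\zeta.\tag{A.16}$$

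This is clear at level 0. Take two joined blocks of level $j$, with values $V_1,V_2$ and last indices $i,l$. Put $\Delta=P_i-P_l$. Add (A.15) for the second block with $u=i$ and with $u=l$, and then use (A.14). The result is

$$(\Lambda-h)\Delta\ge2V_2-h^2\|g_i\|^2-(2\Lambda+h)\zeta.$$

We have $\Lambda+h=\rho(\Lambda-h)$, $1+2\rho=\rho^2$ and $\rho h=\Lambda$. Therefore

$$V=V_1+V_2+(\Lambda+h)\Delta-\tfrac12h^2\|g_i\|^2\ge V_1-\tfrac12\Lambda^2\|g_i\|^2+\rho^2V_2-\rho^2\Lambda\zeta.$$

Since $(1+\rho^2)16^j+\rho^{j+2}\le16^{j+1}$, the claim follows.

Combining (A.15) and (A.16), every block satisfies

$$\Lambda(P_l-P_*)+\tfrac12\Lambda^2\|g_l\|^2+\tfrac12\|z_l-w_*\|^2\le\tfrac12\|x-w_*\|^2+2S^4\zeta.\tag{A.17}$$

**Bounding the errors.** Put $r=\|w_0-w_*\|$. By (A.17), a block followed by its long move takes the squared distance to $w_*$ from a value $A$ to at most $2A+8S^4\zeta$. Each $x_i^\circ$ is reached by at most $k$ such operations. So

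$$\|x_i^\circ-w_*\|^2\le Sr^2+8S^5\zeta.$$

Firm nonexpansiveness of the proximal map gives $\|g_i\|\le\|x_i-w_*\|$. Hence

$$\bar g^2\le2Sr^2+32S^5\xi\bar g+2\xi^2.$$

Taking expectations and using (A.13), we obtain

$$\mathbb E\bar g^2\le4Sr^2,\qquad\mathbb E\zeta\le8S^3\epsilon r^2.$$

Now (A.17) for the whole run gives $\mathbb E[P_S]-P_*\le r^2/\rho^k$. Finally, (A.12) gives

$$\mathbb E[P(y_S)-P_S]\le(\epsilon^2/2+\epsilon)\,\mathbb E\bar g^2\le r^2/\rho^k.$$

In the original units, $\mathcal E\le2/(\tau S^p)$. Since $S\ge N/(2K)$, the theorem follows. □
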